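# SQUARE-DINI THRESHOLD AND EXPONENTIAL DEPENDENCE ON THE DIMENSION FOR THE VELOCITY OF 3-MONOTONE TIKHONOV-LIKE EQUILIBRIUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a 3-monotone bifunction on a closed convex subset $K$ of a Hilbert space, satisfying the usual convexity and semicontinuity assumptions and having an equilibrium. Balhag, Chbani and Riahi proved that the solutions of
$$\langle \dot u(t)+\varepsilon(t)u(t),y-u(t)\rangle+F(u(t),y)\ge0\qquad\forall y\in K$$
converge strongly for every slow control $\varepsilon$, however irregular. We ask when the velocity, or equivalently the residual, also tends to zero. For a concave modulus of continuity $\omega$, this happens for all such $F$ and all $\omega$-continuous slow controls if and only if $\int_0^1\omega(r)^2\,dr/r<\infty$. When the integral diverges, we construct a convex minimization problem and a smooth $\omega$-continuous control, exponentially close to $1/(1+t)$, for which the velocity is unbounded. In finite dimension $n$ no regularity is needed, but the cost is exponential: for trajectories issued from an equilibrium $u_0$, the best constant in $\|\dot u\|_\infty\le\Gamma_n\|\varepsilon\|_\infty\|u_0\|$ satisfies $ce^{cn}\le\Gamma_n\le e^{Cn}$.

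*Mathematics Subject Classification.* 34G25, 37N40, 47H05, 90C33.

*Key words and phrases.* 3-monotone bifunction, Tikhonov regularization, square-Dini condition, lower bound, convex minimization.

## 1. Introduction.

Let $\mathcal H$ be a real Hilbert space, $K\subset\mathcal H$ a nonempty closed convex set, and $F:K\times K\to\mathbb R$ a monotone bifunction. The equilibrium problem [5] asks for
$$\bar x\in K\quad\text{such that}\quad F(\bar x,y)\ge0\quad\forall y\in K.\tag{EP}$$
We assume that its solution set $S_F$ is nonempty, and write $x^*$ for the element of least norm. A *control* is a nonnegative, measurable, locally bounded function $\varepsilon$ on $[0,+\infty[$. It is *slow* if $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon=\infty$. We study strong (locally absolutely continuous) solutions $u:[0,+\infty[\to K$ of
$$\langle\dot u(t),y-u(t)\rangle+F(u(t),y)+\varepsilon(t)\langle u(t),y-u(t)\rangle\ge0\quad\forall y\in K,\ \text{for a.e. }t.\tag{DEP}$$
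Limits and bounds for $\dot u$ are understood outside a null set.

Balhag, Chbani and Riahi [4], following Cominetti, Peypouquet and Sorin [8], obtained $u(t)\to x^*$ for slow controls in two situations. If $\int_0^\infty|\dot\varepsilon|<\infty$, they first prove that $\dot u(t)\to0$ [4, Theorem 5.15]. If $F$ is 3-monotone, they need no regularity of $\varepsilon$, but obtain nothing about $\dot u$ [4, Theorem 5.10]. The velocity matters because, up to the term $\varepsilon u$, it is the residual of (EP), which can be observed without knowing $x^*$.

For continuous monotone operators, Boţ and Nguyen [6] gave rates for this residual and showed that $|\dot\varepsilon|/\varepsilon\to0$ may replace bounded variation. In the theory of Brézis [7], a forcing term of bounded variation gives a pointwise bound on the velocity. For subdifferentials, an $L^2$ forcing gives an $L^2$ bound. We determine how far the pointwise conclusion extends in the 3-monotone class when the control has no useful derivative.

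Section 2 contains an integral inequality for 3-monotone trajectories. For linear self-adjoint operators it corresponds to the classical square function estimate. Without forcing, it is a smoothing estimate of the kind proved by Brézis [7] for subdifferentials and by Baillon and Haddad [3] for linear angle-bounded operators.

In Section 3 we deduce that $\dot u(t)\to0$ for vanishing controls with a square-Dini modulus (Corollary 1). In dimension $n$ we bound the velocity without any regularity of the control, with a constant $e^{Cn}$ (Theorem 3.3). The proof counts almost obtuse directions, in the spirit of the length estimates for steepest descent curves in [11, 9].

Sections 4 and 5 contain the main results, which show that both statements are optimal already for convex minimization. No weaker modulus suffices (Theorem 5.1), and the constant does grow exponentially with the dimension (Theorem 5.2). For arbitrary vector-valued forcing terms, the failure of maximal regularity in the uniform norm is a known linear phenomenon [2]. The Tikhonov term offers only one scalar control, and quadratic functions give no amplification (Remark 3). Our examples are therefore nonlinear. They use Rockafellar's construction of a convex potential [12] and Assouad's embedding theorem [1]. The idea of turning a prescribed curve into a convex gradient trajectory by a change of time appears, without forcing, in [10].

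## 2. An integral inequality for 3-monotone bifunctions.

We say that $F$ satisfies $(H)$ if $S_F\ne\emptyset$ and the following conditions hold:

- $(H_1)$ $F(x,x)=0$ on $K$;
- $(H_2)$ $F$ is 3-monotone, that is, $F(x,y)+F(y,z)+F(z,x)\le0$ on $K^3$;
- $(H_3)$ each $F(\cdot,y)$ is upper semicontinuous on line segments of $K$;
- $(H_4)$ each $F(x,\cdot)$ is convex and lower semicontinuous.

The basic example is $F(x,y)=f(y)-f(x)$, where $f:K\to\mathbb R$ is convex, lower semicontinuous and attains its minimum. We assume $(H)$ in Sections 2 and 3. The letter $C$ denotes absolute constants.

For $x\in K$ put $Ax=\{p:F(x,y)\ge\langle p,y-x\rangle\ \forall y\in K\}$, and put $Ax=\emptyset$ otherwise. The operator $A$ is monotone, and it is maximal because $I+A$ is onto [4, Lemma 2.1]. By $(H_2)$,
$$\langle p_1,x_1-x_2\rangle+\langle p_2,x_2-x_3\rangle+\langle p_3,x_3-x_1\rangle\ge0\qquad(p_i\in Ax_i).\tag{1}$$
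Problem (DEP) is the case $g=-\varepsilon u$ of
$$\dot u+Au\ni g.\tag{2}$$

We use two facts from [7, Chapter III]. First, solutions $u,w$ with right-hand sides $g,\tilde g$ satisfy
$$\|u(t)-w(t)\|\le\|u(s)-w(s)\|+\int_s^t\|g-\tilde g\|\qquad(s\le t).\tag{3}$$
Second, each point of $\operatorname{dom}A$ is the initial value of a Lipschitz solution of $\dot w+Aw\ni0$. This solution stays in $\operatorname{dom}A$, and $\operatorname{dist}(0,Aw(t))$ is nonincreasing and equals $\|\dot w(t)\|$ a.e.

Taking $w$ constant in (3) gives $\|\dot u\|=\operatorname{dist}(g,Au)$ a.e. So for (DEP), the speed and the residual $\operatorname{dist}(0,Au)$ differ by at most $\varepsilon\|u\|$. For $x\in S_F$ we also have $\frac d{dt}\|u-x\|^2\le\varepsilon(\|x\|^2-\|u-x\|^2)$, whence
$$\|u(t)-x\|\le\max\{\|u(0)-x\|,\|x\|\}.\tag{4}$$

**Lemma 2.1.** *Let $u$ be a strong solution of (2) on $[T-R,T]$ with a left derivative $\dot u(T)$, and let $g_0\in\mathcal H$. Set*
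$$D(r)=u(T-r)-u(T),\qquad h(r)=g(T-r)-g_0,\qquad\Delta=\frac1R\max_{[0,R]}\|D\|,$$
*and write $\|q\|_*^2=\int_0^R\|q(r)\|^2\,dr/r$. Then, with an absolute constant $C_0$,*
$$\|\dot u(T)\|^2+R^{-2}\|D\|_*^2\le C_0\big(\Delta^2+\|h\|_*^2\big).\tag{5}$$

*Proof.* We may assume $\|h\|_*<\infty$. Put $p=D'+h$. Inequality (1) is unchanged when a constant is subtracted from all the $p_i$. Hence, for a.e. $r$,
$$P(r):=\frac2{r^5}\int_0^r\!\!\int_0^b a^2\big[\langle p_a,D_a-D_b\rangle+\langle p_b,D_b-D_r\rangle+\langle p_r,D_r-D_a\rangle\big]\,da\,db\ge0,$$
where the subscripts denote evaluation. Write $P=P_0+P_1$ according to $p=D'+h$. We use the operators
$$\partial=r\frac d{dr},\qquad M_jq(r)=j\int_0^1\lambda^{j-1}q(\lambda r)\,d\lambda,$$
which satisfy
$$M_jq=q-\tfrac1j\,\partial M_jq.\tag{6}$$
Let $d(r)=D(r)/r$, $m_j=M_jd$ and $e_j=d-m_j$, so that $\partial m_j=je_j$. As $r\to0$, both $d$ and $m_j$ tend to $-\dot u(T)$, and $e_j\to0$.

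**Step 1.** *The term $P_0$.* Put $E_j(r)=r^{-2}\int_0^1\lambda^j\|D(r)-D(\lambda r)\|^2d\lambda$. Integration by parts shows that the three terms of $P_0$ equal
$$-\tfrac25M_5E_1,\qquad-E_2,\qquad(6+\partial)(E_2-E_3)-E_2.$$
By (6), therefore,
$$P_0=-\tfrac25E_1+4E_2-6E_3+\partial\big(E_2-E_3+\tfrac2{25}M_5E_1\big).$$
Expanding the square in $E_j$ and using (6) again gives
$$E_j=\frac{2\|d\|^2}{(j+1)(j+2)(j+3)}+\frac{2\|e_{j+2}\|^2}{j+2}+\partial N_j,\qquad N_j=\frac{\|m_{j+2}\|^2}{(j+2)^2}-\frac{M_{j+3}\|d\|^2}{(j+3)^2}.$$
The terms in $\|d\|^2$ cancel, and we obtain
$$P_0=\partial\Phi_0-\Big(\tfrac4{15}\|e_3\|^2-2\|e_4\|^2+\tfrac{12}5\|e_5\|^2\Big),\tag{7}$$
where $\Phi_0=E_2-E_3+\frac2{25}M_5E_1-\frac25N_1+4N_2-6N_3$. Its limit at zero is
$$\Phi_0(0+)=\Big(\tfrac1{60}+\tfrac1{150}-\tfrac7{360}+\tfrac9{100}-\tfrac{11}{150}\Big)\|\dot u(T)\|^2=\tfrac{37}{1800}\|\dot u(T)\|^2.$$

Let $V=\frac12(e_3-2e_4+e_5)$. Then $\partial V=-\frac12(3e_3-8e_4+5e_5)$ and $\partial^2V=\frac12(9e_3-32e_4+25e_5)$. Consequently $e_k=(\partial+i)(\partial+j)V$ whenever $\{i,j,k\}=\{3,4,5\}$. Up to $\partial$ of a quadratic form in $(V,\partial V)$, the function $\|e_k\|^2$ thus equals
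$$\|\partial^2V\|^2+(i^2+j^2)\|\partial V\|^2+i^2j^2\|V\|^2.$$
So (7) becomes $P_0=\partial\Phi-W$, where $\Phi-\Phi_0$ is a quadratic form in $(V,\partial V)$ and
$$W=\tfrac23\|\partial^2V\|^2+\tfrac{44}{15}\|\partial V\|^2+\tfrac{34}{15}\|V\|^2\ge C^{-1}\sum_{j=3}^5\|e_j\|^2.$$
We have $\Phi(0+)=\Phi_0(0+)$. Since $\|d(r)\|\le\Delta R/r$, we also have $|\Phi(R)|\le C\Delta^2$.

**Step 2.** *The term $P_1$.* Direct integration gives
$$\begin{aligned}P_1={}&M_5\Big(\tfrac1{10}M_4\langle h,d\rangle-\tfrac2{15}\langle M_3h,d\rangle\Big)+\tfrac2{15}M_5\langle h,d\rangle-\tfrac16\langle M_4h,d\rangle\\&+\tfrac1{15}\langle h,d\rangle+\big\langle h,\tfrac12e_4-\tfrac25e_5\big\rangle.\end{aligned}$$
Apply (6) and the identity
$$\langle M_jh,d\rangle=\langle h,d\rangle+\langle2M_jh-h,e_j\rangle-\tfrac1j\partial\langle M_jh,m_j\rangle.$$
The coefficients of $\langle h,d\rangle$ add up to zero. Hence $P_1=\partial\Psi+Q$, with
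$$|Q|\le C\big(\|h\|+\|M_3h\|+\|M_4h\|\big)\sum_{j=3}^5\|e_j\|.$$
Here $\Psi$ is a linear combination of $M_4\langle h,d\rangle$, $M_5\langle h,d\rangle$, $M_5M_4\langle h,d\rangle$, $M_5\langle M_3h,d\rangle$ and $\langle M_jh,m_j\rangle$ for $j=3,4$. The Cauchy–Schwarz inequality gives $\Psi(0+)=0$ and $|\Psi(R)|\le C\Delta\|h\|_*$. Minkowski's inequality gives $\|M_jh\|_*\le\|h\|_*$.

**Step 3.** *Conclusion.* The functions $\Phi$ and $\Psi$ are locally absolutely continuous on $]0,R]$. Integrate $0\le\partial(\Phi+\Psi)-W+Q$ against $dr/r$ on $[\delta,R]$, apply Young's inequality to $Q$, and let $\delta\to0$. This yields
$$\|\dot u(T)\|^2+\|e_3\|_*^2\le C(\Delta^2+\|h\|_*^2).$$
Finally, $\partial m_3=3e_3$ implies $\|m_3(r)\|\le C\Delta+3\|e_3\|_*\sqrt{\log(R/r)}$. As $D=r(m_3+e_3)$, we get $\|D\|_*^2\le CR^2(\Delta^2+\|e_3\|_*^2)$, and (5) follows. $\square$

## 3. Upper estimates for the velocity.

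For a solution of (DEP) we put $\rho=\sup_t\|u(t)\|$, which is finite by (4).

### 3.1. Case of square-Dini controls.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,+\infty[$ with $\omega(0)=0$. A control is *$\omega$-continuous* if $|\varepsilon(t)-\varepsilon(s)|$ is bounded by a constant times $\omega(|t-s|)$.

**Theorem 3.1.** *Suppose $(H)$ holds and let $u$ solve (DEP). If $u$ is differentiable at $T$, $0<R\le T$ and $\hat\varepsilon=\sup_{[T-R,T]}\varepsilon$, then*
$$\|\dot u(T)\|^2\le C\rho^2\Big(\frac1{R^2}+\hat\varepsilon^2+\int_0^R\frac{|\varepsilon(T)-\varepsilon(T-r)|^2}r\,dr\Big).\tag{8}$$

*Proof.* Apply Lemma 2.1 with $g_0=-\varepsilon(T)u(T)$. Then $\Delta\le2\rho/R$ and
$$h(r)=(\varepsilon(T)-\varepsilon(T-r))u(T)-\varepsilon(T-r)D(r).$$
Differentiability at $T$ ensures $\|D\|_*<\infty$. If $2C_0\hat\varepsilon^2R^2\le1$, the contribution of the last term of $h$ is absorbed by the left side of (5). Otherwise, use the same argument with the smaller radius $(2C_0)^{-1/2}/\hat\varepsilon$. $\square$

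**Corollary 1.** *Suppose $(H)$ holds and $\int_0^1\omega(r)^2dr/r<\infty$. If $\varepsilon$ is $\omega$-continuous and tends to zero, then $\dot u(t)\to0$.*

*Proof.* For fixed $R$, the last two terms of (8) tend to zero as $T\to\infty$, by dominated convergence. Then let $R\to\infty$. $\square$

### 3.2. Case of finite dimension.

We need a version of the standard trace bound for Gram matrices.

**Lemma 3.2.** *Let $y_1,\dots,y_N\in\mathbb R^n$ satisfy $\frac12\le\|y_j\|\le2$ and $\langle y_j,y_k\rangle\le b\,2^{-|j-k|}$ for all $j,k$. Then $N\le384\,bn$.*

*Proof.* Let $X$ be the Gram matrix. Its positive entries sum to at most $3bN$, and the sum of all its entries is nonnegative. Hence $\sum|X_{jk}|\le6bN$ and $\operatorname{tr}X^2\le24bN$. Since $X$ has rank at most $n$, we have $(N/4)^2\le(\operatorname{tr}X)^2\le n\operatorname{tr}X^2$. $\square$

**Theorem 3.3.** *Suppose $(H)$ holds and $\dim\mathcal H=n$. With $u$ and $\Delta$ as in Lemma 2.1,*
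$$\|\dot u(T)\|\le e^{Cn}\big(\Delta+\|g\|_{L^\infty(T-R,T)}\big).\tag{9}$$

*Proof.* Let $B$ be the bracket in (9). We may assume $0<B<\infty$. Let $\lambda\ge32$ be an absolute constant, fixed below, and suppose that $\|\dot u(T)\|>\lambda^NB$ for an integer $N\ge1$. It suffices to prove $N\le Cn$.

**Step 1.** *Choice of scales.* The function $\nu(r)=r^{-1}\max_{[0,r]}\|D\|$ is continuous, with $\nu(0+)=\|\dot u(T)\|$ and $\nu(r)\le BR/r$. For $1\le j\le N$, let $r_j$ be the largest $r\le R$ with $\nu(r)=\lambda^jB$. The $r_j$ decrease, $4r_j\le R$, and $\nu(4r_j)\le\lambda^jB$. Put $\ell_j=\lambda^jBr_j$, and choose $s_j\le r_j$ with $\|D(s_j)\|=\ell_j$.

Choose $t_j\in\,]T-4r_j,T-3r_j[$ with $u(t_j)\in\operatorname{dom}A$. Let $w_j$ solve $\dot w+Aw\ni0$ with $w_j(t_j)=u(t_j)$. By (3),
$$\|u-w_j\|\le4Br_j=4\lambda^{-j}\ell_j\quad\text{on }[t_j,T].\tag{10}$$
So $w_j([t_j,T])$ has diameter at most $16\ell_j$. Apply Lemma 2.1 to $w_j$, with $h=0$ and radius $r_j$, at almost every time in $]T-2r_j,T-r_j[$. Since $\operatorname{dist}(0,Aw_j)$ is nonincreasing, we obtain
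$$\operatorname{dist}(0,Aw_j(t))\le C_1\lambda^jB\quad\text{on }[T-r_j,T],\tag{11}$$
with $C_1=16\sqrt{C_0}$. Fix $\lambda=\max\{32,2C_1\}$. By (10) and (11),
$$\ell_{j+1}=\|D(s_{j+1})\|\le C_1\lambda^jBr_{j+1}+8\lambda^{-j}\ell_j\le\tfrac12\ell_{j+1}+\tfrac14\ell_j.$$
Thus $\ell_{j+1}\le\ell_j/2$.

**Step 2.** *Almost obtuse directions.* Put $Y_j=w_j(T-s_j)-u(T)$, so that $\|Y_j-D(s_j)\|\le4\lambda^{-j}\ell_j$. By (11) there is $p_j\in Aw_j(T-s_j)$ with $\|p_j\|\le C_1\lambda^jB$. Monotonicity gives
$$\langle D'(r)+g(T-r)-p_j,\,D(r)-Y_j\rangle\ge0\quad\text{a.e.}$$
For $k>j$, integrate this over $[0,s_k]$:
$$\langle D(s_k),Y_j\rangle\le\tfrac12\ell_k^2+(1+C_1)\lambda^jBr_k(\ell_k+\|Y_j\|)\le C\,2^{j-k}\ell_j\ell_k.$$
Replacing $D(s_k)$ by $Y_k$ changes the left side by at most $8\lambda^{-k}\ell_j\ell_k$. Lemma 3.2 therefore applies to $y_j=Y_j/\ell_j$ with an absolute constant $b$. $\square$

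Taking $R=T/2$, we obtain the following consequence.

**Corollary 2.** *Suppose $(H)$ holds and $\dim\mathcal H<\infty$. If $\varepsilon(t)\to0$, then $\dot u(t)\to0$. If $\varepsilon(t)=O(1/t)$, then $\|\dot u(t)\|=O(1/t)$.*

**Remark 1.** Monotonicity alone does not suffice in either corollary, for the reason behind the counterexample in [8]. Take $\mathcal H=\mathbb C$, $Ax=i(x-1)$ and $\varepsilon(t)=(2+\cos t)/(1+t)$. Variation of constants gives $e^{it}(u(t)-1)\to-1/4$, so $|\dot u(t)|\to1/4$.

## 4. Construction of accelerating trajectories.

The control will perform $N$ oscillations on geometrically shrinking time intervals. Each oscillation adds a fixed multiple of its squared amplitude to the squared speed. This is compatible with convexity provided that the gradient keeps turning away from all its earlier directions.

Fix smooth 1-periodic functions $\phi,\chi$ that vanish near the integers and satisfy
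$$|\phi'|\le1,\qquad|\chi'|\le1,\qquad\int_0^1\phi'\chi=2\kappa>0.$$
For instance, take a small bump $\phi$ and a small positive multiple $\chi$ of $\phi'$. Then $|\phi|,|\chi|\le\frac12$ and $\kappa\le\frac14$.

We call *amplitudes* any numbers $\frac1{100}\ge a_0\ge\dots\ge a_{N-1}>0$, and put
$$G_k=1+2\kappa\sum_{j<k}a_j^2.$$
For $0\le\sigma<s\le N$, let $h_k$ denote the length of $[\sigma,s]\cap[k,k+1]$.

**Definition 4.1.** A Lipschitz curve $\theta$ from $[0,N]$ into the unit sphere of a Euclidean space $E$ is *$\Lambda$-admissible* if $\sqrt{G_k}\,\|\theta'\|\le\Lambda a_k$ a.e. on each $[k,k+1]$, and
$$\langle\theta(s),\theta(\sigma)\rangle\le\exp\Big(-40\sum_k\frac{a_k^2h_k^2}{G_k}\Big)\qquad(0\le\sigma<s\le N).\tag{12}$$

**Lemma 4.2.**

*(i) For any amplitudes there is a $9$-admissible curve in $\mathbb R^{N+1}$.*

*(ii) If all $a_k=\frac1{100}$, there is, for some $\Lambda$, a $\Lambda$-admissible curve in a space of dimension at most $C_2(1+\log G_N)$, where $C_2$ is absolute.*

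*Proof.* (i) Let $b_0,\dots,b_N$ be orthonormal, and put $\theta(0)=b_0$ and $\vartheta_k=9a_k/\sqrt{G_k}$. Define
$$\theta(k+h)=\cos(\vartheta_kh)\,\theta(k)+\sin(\vartheta_kh)\,b_{k+1}\qquad(0\le h\le1).$$
Then $\langle\theta(s),\theta(\sigma)\rangle=\prod_k\cos(\vartheta_kh_k)$. Now use $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

(ii) Assouad's theorem [1] states that if $(X,\delta)$ is a doubling metric space and $0<\gamma<1$, then $(X,\delta^\gamma)$ has a bi-Lipschitz embedding in a Euclidean space. Apply it to $\mathbb R/4\mathbb Z$ with $\gamma=\frac12$. Scale the image into the unit ball and lift it to a hemisphere, which does not decrease distances. This gives absolute constants $n_0$ and $c_0>0$, and a continuous 4-periodic curve $Z$ of unit vectors in $\mathbb R^{n_0}$, such that
$$\langle Z(y),Z(y')\rangle\le1-2c_0|y-y'|\qquad(|y-y'|\le2).$$

Let $y(0)=0$, and let $y$ have slope $40a_k^2/(c_0G_k)$ on $[k,k+1]$. Since $a_k^2/G_k\le\kappa^{-1}\log(G_{k+1}/G_k)$, we have $y(N)\le C\log G_N$. For $s-\sigma\ge1$, the increments $y(s)-y(\sigma)$ are bounded away from zero. So a sufficiently close smooth approximation $\tilde Z$ of $Z$ by unit vectors satisfies
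$$\langle\tilde Z(y(s)),\tilde Z(y(\sigma))\rangle\le e^{-c_0(y(s)-y(\sigma))}\quad\text{if }s-\sigma\ge1\text{ and }y(s)-y(\sigma)\le2.\tag{13}$$
With orthonormal vectors $b_j$, put $X(j+h)=\cos(\frac\pi2h)b_j+\sin(\frac\pi2h)b_{j+1}$ for integers $j\ge0$ and $0\le h\le1$. Define
$$\theta(s)=X(y(s))\otimes\tilde Z(y(s))\otimes\tfrac1{\sqrt2}(1,\cos s,\sin s).$$
This curve is Lipschitz and lies in a space of dimension at most $3n_0(y(N)+2)$.

The scalar product in (12) is a product of three factors. The first and third belong to $[0,1]$, and the second to $[-1,1]$. If $s-\sigma\le1$, the third is $\cos^2\frac{s-\sigma}2\le e^{-(s-\sigma)^2/4}$, which gives (12). If $y(s)-y(\sigma)\ge2$, the first vanishes. In the remaining case, (12) follows from (13) and $h_k^2\le h_k$. $\square$

Put $a(s)=a_k$ on $[k,k+1[$ and $a(s)=a_{N-1}$ for $s\ge N$. Given a $\Lambda$-admissible curve, define on $[0,N]$
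$$\alpha=2+a\phi,\qquad\beta=2+a\chi,\qquad G(s)=1+2\int_0^s(\alpha'\beta-\kappa a^2).$$
Then $G(k)=G_k$ and $|G'|\le5a\le\frac1{20}$. In particular $G\ge\frac{19}{20}$. Let $\mathbf e$ be a unit vector orthogonal to $E$, and set
$$w=\sqrt G\,\theta,\qquad\xi=\alpha\mathbf e+w,\qquad v=\beta\mathbf e-w.$$
Up to a common factor, $\xi$ will be the gradient and $v$ approximately the velocity. With $\Lambda_1=5+2\Lambda$ and any $M\ge4+\sqrt{G_N}$, we have
$$\|\xi\|\le M,\qquad\|\xi'\|,\|v'\|\le\Lambda_1a,\qquad\langle\xi',v\rangle=\alpha'\beta-\tfrac12G'=\kappa a^2.\tag{14}$$

**Lemma 4.3.** *Put $c_1=\min\{\kappa/\Lambda_1,1/(4M)\}$. For $0\le\sigma<s\le N$,*
$$\langle\xi(s)-\xi(\sigma),v(\sigma)\rangle\ge c_1\,a(\sigma+2)\,\|\xi(s)-\xi(\sigma)\|,\tag{15}$$
$$\langle\xi(s)-\xi(\sigma),v(s)\rangle\ge\big(\kappa-\Lambda_1^2(s-\sigma)\big)\int_\sigma^sa^2.\tag{16}$$

*Proof.* By (14), the left side of (16) is at least $\kappa\int_\sigma^sa^2-\Lambda_1^2(\int_\sigma^sa)^2$. The Cauchy–Schwarz inequality then gives (16).

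Let $J$ be the left side of (15), and write $[w]=w(s)-w(\sigma)$, and similarly for the other functions. By (14),
$$J=\kappa\int_\sigma^sa^2-\int_\sigma^s\alpha'\big(\beta-\beta(\sigma)\big)+\tfrac12\|[w]\|^2.\tag{17}$$
Put $q=\sum_ka_k^2h_k^2$. We claim that
$$\Big|\int_\sigma^s\alpha'\big(\beta-\beta(\sigma)\big)\Big|\le q,\qquad[\alpha]^2\le2q.\tag{18}$$
Split $[\sigma,s]$ at the integers, where $\alpha=\beta=2$. On each piece, replace $\beta(\sigma)$ by the value of $\beta$ at the left endpoint. The resulting integrals total at most $q/2$ in absolute value. The correction vanishes on the first piece and on full pieces. On the last piece it is at most the product of the numbers $a_kh_k$ for the first and last pieces, hence at most $q/2$. Likewise, only the first and last pieces contribute to $[\alpha]$. This proves (18).

Put $P=G(\sigma)$, $x=q/(2P)$ and $q_k=\sum_{j<k}a_j^2h_j^2$. From $|G'|\le\frac1{20}$ and the formula for $G_k$, we get
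$$G_k\le2P+q_k\quad\text{if }h_k>0,\qquad P/4\le G(s)\le2P+q.$$
The sum in (12) is therefore at least $\sum_k\frac{q_{k+1}-q_k}{2P+q_k}\ge\log(1+x)$. Hence $\langle\theta(s),\theta(\sigma)\rangle\le(1+x)^{-40}$.

*Case $x\le\frac1{16}$.* Here
$$\|[w]\|^2\ge2\sqrt{PG(s)}\,\big(1-(1+x)^{-40}\big)\ge P\,\frac{40x}{1+40x}\ge4q.$$
By (17) and (18), $J\ge\kappa\int_\sigma^sa^2+\frac16\|[\xi]\|^2$. If $s\le\sigma+2$, the first term is at least $\kappa\,a(\sigma+2)\|[\xi]\|/\Lambda_1$. If $s>\sigma+2$, then $\|[\xi]\|\ge2\sqrt q\ge2a(\sigma+2)$, and the second term gives (15).

*Case $x>\frac1{16}$.* Here $\langle w(s),w(\sigma)\rangle\le\sqrt2\,P(1+x)^{-79/2}\le P/4$. Thus
$$J=[\alpha]\beta(\sigma)+P-\langle w(s),w(\sigma)\rangle\ge-\tfrac3{100}+\tfrac34P\ge\tfrac12\ge\frac{\|[\xi]\|}{4M}.\qquad\square$$

**Proposition 1.** *Let $\bar\varepsilon$ be a smooth, positive, nonincreasing control, let $T\ge1$, and let $\Lambda,M>0$. Put $\mu=\bar\varepsilon(T)/4$ and $L=4\Lambda_1^2/\kappa$. There is a constant $B=B(\bar\varepsilon,T,\Lambda,M)$ with the following property.*

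*Consider amplitudes with $4+\sqrt{G_N}\le M$, a $\Lambda$-admissible curve in $E$, and $\tau\in\,]0,1[$ such that*
$$a_k\ge B\tau e^{-Lk}\qquad(0\le k<N).\tag{19}$$
*Put $t(s)=T-\tau e^{-Ls}$. Define a smooth function $\zeta$ by $\zeta(t(s))=\mu a(s)(\phi(s)+\chi(s))$ for $0\le s\le N$, and $\zeta=0$ elsewhere.*

*Then there are a Lipschitz convex function $f\ge0$ on $\mathbb R\mathbf e\oplus E$ and a point $z$ with $\|z\|\le2$ such that, for every smooth control $\varepsilon$ equal to $\bar\varepsilon+\zeta$ on $[T-\tau,T]$:*

*(i) $f$ vanishes at $u_0=\exp\big(\int_0^{T-\tau}\varepsilon\big)z$;*

*(ii) the solution of $\dot u+\partial f(u)+\varepsilon u\ni0$, $u(0)=u_0$, satisfies $\|\dot u\|\ge\frac\mu2\sqrt{G_N}$ on a nontrivial subinterval of $[T-\tau,T]$.*

Here $\partial f$ is the subdifferential. The solution exists globally and is unique; see [7, Chapter III] or [4, Theorem 3.3].

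*Proof.* **Step 1.** *The trajectory.* On $[t(0),t(N)]$, solve the linear equation
$$\dot u(t(s))=-\mu\xi(s)-(\bar\varepsilon+\zeta)(t(s))\,u(t(s)),\qquad u(t(N))=-\mathbf e,$$
and put $U(s)=u(t(s))$. Since $\mu(\xi+v)=(\bar\varepsilon(T)+\zeta)\mathbf e$, we have $\dot u(t(s))=\mu(v(s)+\pi(s))$, where
$$\mu\pi(s)=\big(\bar\varepsilon(t(s))-\bar\varepsilon(T)\big)\mathbf e-(\bar\varepsilon+\zeta)(t(s))\,\big(U(s)+\mathbf e\big).$$
By Gronwall's lemma, $\|U(s)+\mathbf e\|$ and $\|\pi(s)\|$ are at most $B_0\tau e^{-Ls}$, with $B_0$ depending only on $\bar\varepsilon$, $T$ and $M$. Take $B=2B_0e^{2L}/c_1$. Then (19) gives
$$\|U(s)+\mathbf e\|,\ \|\pi(s)\|\le\tfrac12c_1a(s+2)\le\frac1{8M}.\tag{20}$$
Also $U'(s)=\mu L\tau e^{-Ls}(v(s)+\pi(s))$.

**Step 2.** *For all $\sigma,s\in[0,N]$,*
$$\int_\sigma^s\langle\xi(r)-\xi(\sigma),U'(r)\rangle\,dr\ge0.\tag{21}$$
For $s<\sigma$, this holds because (15) and (20) give $\langle\xi(\sigma)-\xi(r),U'(r)\rangle\ge0$ whenever $r<\sigma$.

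Let now $s>\sigma$. The mean $m(h)=h^{-1}\int_\sigma^{\sigma+h}a^2$ is nonincreasing in $h$. For $r=\sigma+h$, (14) and (20) give $|\langle\xi(r)-\xi(\sigma),\pi(r)\rangle|\le\frac\kappa2hm(h)$. By (16) and the choice of $L$,
$$\langle\xi(r)-\xi(\sigma),v(r)+\pi(r)\rangle\ge\Lambda_1^2\,h\Big(\frac2L-h\Big)m(h)\ge\Lambda_1^2\,h\Big(\frac2L-h\Big)m\Big(\frac2L\Big).$$
Since $\int_0^Hh(\frac2L-h)e^{-Lh}dh=H^2e^{-LH}/L\ge0$ for every $H\ge0$, (21) follows.

**Step 3.** *The convex function.* Set
$$\varphi(s)=\mu\int_0^s\langle\xi,U'\rangle,\qquad l_\sigma(x)=\varphi(\sigma)+\mu\langle\xi(\sigma),x-U(\sigma)\rangle,\qquad f=\max\Big\{0,\sup_{0\le\sigma\le N}l_\sigma\Big\}.$$
Inequality (21) says that $l_\sigma(U(s))\le\varphi(s)$. Moreover,
$$\langle\xi,v+\pi\rangle(s)=\alpha\beta-G+\langle\xi,\pi\rangle\ge1-Ls,$$
and $\int_0^s(1-Lr)e^{-Lr}dr=se^{-Ls}\ge0$. So $\varphi\ge0$. It follows that $f(U(s))=\varphi(s)=l_s(U(s))$, and hence $\mu\xi(s)\in\partial f(U(s))$.

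Put $z=U(0)$. We have $l_\sigma(z)\le\varphi(0)=0$, and $\langle\xi(\sigma),z\rangle\le-\alpha(\sigma)+\frac18<0$ by (20). Hence $f$ vanishes on the ray $\{\lambda z:\lambda\ge1\}$, which proves (i).

The solution from $u_0$ moves along this ray of minimizers and reaches $z$ at time $T-\tau$. It then coincides with the curve of Step 1. Finally, $\|v(N)+\pi(N)\|\ge\sqrt{G_N}-\frac18$, and (ii) follows by continuity. $\square$

## 5. Optimality of the estimates.

### 5.1. The square-Dini threshold.

**Theorem 5.1.** *For a modulus $\omega$, the following properties are equivalent:*

*(a) $\int_0^1\omega(r)^2\,dr/r<\infty$;*

*(b) in every Hilbert space, for every $F$ satisfying $(H)$ and every $\omega$-continuous slow control, each strong solution of (DEP) satisfies $\dot u(t)\to0$.*

*If (a) fails, there are a closed convex set $K\subset\ell^2$, a convex lower semicontinuous function $f:K\to\mathbb R$, and a positive, $C^\infty$, $\omega$-continuous control with*
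$$\Big|\varepsilon(t)-\frac1{1+t}\Big|\le2^{-t},$$
*such that (DEP), with $F(x,y)=f(y)-f(x)$, has a strong solution issued from a minimizer of $f$ for which*
$$u(t)\to x^*\quad\text{and}\quad\operatorname*{ess\,lim\,sup}_{t\to\infty}\|\dot u(t)\|=+\infty.$$

*Proof.* Corollary 1 shows that (a) implies (b). Suppose that (a) fails. The nonincreasing function $\omega(r)/r$ then tends to $+\infty$ as $r\to0$.

**Step 1.** *Finite-dimensional blocks.* Take $\bar\varepsilon(t)=1/(1+t)$ and $\Lambda=9$, so that $L$ is an absolute constant. For each integer $i\ge1$, put
$$T=i,\qquad\mu_i=\frac1{4(1+i)},\qquad\lambda_i=\frac{2^{-i}}{(1+i)^2},\qquad M=5+\frac{2i}{\lambda_i\mu_i},$$
and let $B$ be given by Proposition 1. Choose $\tau<1$ so small that $\omega(\tau)\le\frac1{100}$ and $2^{-i}\omega(\tau)\ge B\tau$. Put
$$r_k=\tau e^{-Lk},\qquad a_k=2^{-i}\omega(r_k).$$
Concavity gives (19). Since (a) fails, $\sum_ka_k^2=\infty$. Let $N$ be the first index with $\sqrt{G_N}\ge M-5$. Then $\sqrt{G_N}\le M-4$. Lemma 4.2(i) and Proposition 1 provide a perturbation $\zeta_i$, supported in $]i-1,i[$, and a convex function $f_i$ on a Euclidean space $\mathcal H_i$.

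**Step 2.** *The control.* Put $\varepsilon=\bar\varepsilon+\sum_i\zeta_i$. Since $|\zeta_i|\le2^{-i}\mu_i$, this control is smooth, lies between $\bar\varepsilon/2$ and $2\bar\varepsilon$, and satisfies $|\varepsilon(t)-\bar\varepsilon(t)|\le2^{-t}$.

On $[i-r_k,i-r_{k+1}]$ we have $|\dot\zeta_i|\le2^{-i}e^L\omega(r_k)/r_k$. By concavity, two points $t,t'$ of this interval satisfy
$$|\zeta_i(t)-\zeta_i(t')|\le2^{-i}e^L\omega(|t-t'|).$$
The function $\zeta_i$ vanishes at the endpoints of these intervals and outside their union. So the same bound, doubled, holds for all $t,t'$. Also $|\bar\varepsilon(t)-\bar\varepsilon(t')|\le\min\{1,|t-t'|\}\le\omega(|t-t'|)/\omega(1)$. Hence $\varepsilon$ is $\omega$-continuous.

**Step 3.** *The direct sum.* Let $u_i$ be the solution given by Proposition 1 for $f_i$ and this control. Then $\|u_i(0)\|\le2(1+i)^2$. Replace $f_i$ by $\lambda_i^2f_i(\cdot/\lambda_i)$ and $u_i$ by $\lambda_iu_i$, which preserves the equation. Now $f_i(u_i(0))=0$, and $\|u_i(t)\|\le2^{2-i}$ by (4). Moreover $\|\dot u_i\|\ge i$ on a subinterval of $[i-1,i]$. The chain rule gives
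$$f_i(u_i(t))+\frac12\int_0^t\|\dot u_i\|^2\le\frac12\int_0^t\varepsilon^2\|u_i\|^2\le C\,4^{-i}.\tag{22}$$

On $\mathcal H=\bigoplus_i\mathcal H_i\simeq\ell^2$, the function $f(x)=\sum_if_i(x_i)$ is convex, lower semicontinuous and nonnegative. By (22), the curve $u=(u_i)$ is locally absolutely continuous and $m=\sup_tf(u(t))$ is finite. Also $f(u(0))=0$.

Take $K=\{f\le m\}$. Then $(H)$ holds, and summing the subgradient inequalities of the blocks shows that $u$ solves (DEP). Its speed is at least $i$ on a subinterval of each $[i-1,i]$. It converges strongly to $x^*$ by [4, Theorem 5.10]. $\square$

**Remark 2.** For a modulus equal to $|\log r|^{-\gamma}$ near zero, property (b) holds exactly when $\gamma>\frac12$. For the unperturbed control $1/(1+t)$, estimate (8) with $R=T/2$ gives $\|\dot u(t)\|=O(1/t)$. Thus a smooth, exponentially small change of the control can turn a residual of order $1/t$ into an unbounded one.

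### 5.2. The dependence on the dimension.

Let $\Gamma_n$ be the least constant such that
$$\operatorname*{ess\,sup}_{t\ge0}\|\dot u(t)\|\le\Gamma_n\,\|\varepsilon\|_\infty\,\|u_0\|$$
for every $F$ satisfying $(H)$ in $\mathbb R^n$, every bounded control, and every strong solution of (DEP) with $u(0)=u_0\in S_F$.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that*
$$c\,e^{cn}\le\Gamma_n\le e^{Cn}\qquad(n\ge1).$$
*The lower bound holds already for $F(x,y)=f(y)-f(x)$, with $f$ convex and Lipschitz on $\mathbb R^n$, and for smooth controls with $|\varepsilon-1|\le\frac1{100}$.*

*Proof.* Extend $u$ by $u_0$, and $g=-\varepsilon u$ by $0$, to negative times. Since $0\in Au_0$, the extension solves (2). By (4), $\|u\|\le2\|u_0\|$. Letting $R\to\infty$ in (9) gives the upper bound.

For the lower bound, $f=0$ shows that $\Gamma_n\ge1$, so we may assume that $n$ is large. Take all $a_k=\frac1{100}$, and let $N$ be the largest integer with $C_2(1+\log G_N)\le n-1$. Since $G_{N+1}\le2G_N$,
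$$G_N\ge\tfrac12\exp\Big(\frac{n-1}{C_2}-1\Big).$$
Lemma 4.2(ii) gives an admissible curve in $\mathbb R^{n-1}$. Apply Proposition 1 with $\bar\varepsilon=1$, $T=1$, $M=4+\sqrt{G_N}$, and $\tau$ small enough for (19). The control $\varepsilon=1+\zeta$ satisfies $|\varepsilon-1|\le\frac1{100}$. The solution starts from a minimizer of norm at most $2e^2$, and its speed is at least $\sqrt{G_N}/8$ on an interval. $\square$

**Remark 3.** Let $f(x)=\frac12\langle Q(x-u_0),x-u_0\rangle$, with $Q$ bounded, self-adjoint and nonnegative on any Hilbert space. The solution from $u_0$ satisfies $\nabla f(u(t))=-\psi_t(Q)u_0$, where
$$0\le\psi_t(\lambda)=\int_0^t\lambda e^{-\lambda(t-s)}e^{-\int_s^t\varepsilon}\,\varepsilon(s)\,ds\le\|\varepsilon\|_\infty.$$
Hence $\|\dot u\|\le3\|\varepsilon\|_\infty\|u_0\|$ for every bounded control. Neither the threshold of Theorem 5.1 nor the growth in Theorem 5.2 can be detected on such quadratic functions.

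## REFERENCES

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France*, **111** (1983), 429–448.

[2] J.-B. Baillon, Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach, *C. R. Acad. Sci. Paris Sér. A*, **290** (1980), 757–760.

[3] J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26** (1977), 137–150.

[4] A. Balhag, Z. Chbani and H. Riahi, Existence and continuous-discrete asymptotic behaviour for Tikhonov-like dynamical equilibrium systems, *Evol. Equ. Control Theory*, **7** (2018), 373–401.

[5] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[6] R. I. Boţ and D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.

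[7] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[8] R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations*, **245** (2008), 3753–3763.

[9] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211–1239.

[10] E. Durand-Cartagena and A. Lemenant, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.*, **147** (2019), 2517–2531.

[11] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211–227.

[12] R. T. Rockafellar, Characterization of the subdifferentials of convex functions, *Pacific J. Math.*, **17** (1966), 497–510.
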